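# A First-Order Barrier for Fixed-Grid Concave Dynamic Programming and a Polyhedral Way Around It

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how tightly the value function of a concave dynamic program with $n$ continuous states and finitely many shocks can be bounded by storing $N$ numbers per shock. The storage and reconstruction rules are fixed in advance, preserve order, and commute with the addition of constants. If they reduce every problem to a Markov decision problem on the stored numbers, as both polyhedral approximations of Fukushima and Waki do, the worst case error over Lipschitz value functions is at least of order $N^{-1/n}$. We construct a different pair of polyhedral approximations, which store quadratically penalized maxima. They converge globally and give valid bounds for every concave problem on a polytope. Their gap is $O(N^{-2/n})$ whenever the value function obeys a known Hölder bound. For Lipschitz value functions on a cube, the new upper approximation has exactly the least worst case error among all rules of this kind when $n=1$, and is within a factor $\pi e/2$ of it in every dimension.

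## 1 Introduction

This paper is about the accuracy that a given amount of storage can buy when a concave dynamic program is solved by value iteration. Value functions in economics often have kinks and linear pieces whose locations are not known beforehand, and their slopes may be infinite at the boundary. Guarantees that require smoothness are then of limited use.

Fukushima and Waki (2013), henceforth FW, designed a method for this situation. One half of it stores the values of a function on a grid of states, and the other stores the values of its conjugate on a grid of prices. Each half is a monotone contraction, each amounts to a finite state Markov decision problem, and the two fixed points enclose the value function. FW prove no rate of convergence. Call a method *first order* if its error with $N$ stored numbers in dimension $n$ is of order $N^{-1/n}$, and *second order* if it is of order $N^{-2/n}$. Their two-dimensional experiments look second order. Can this be guaranteed? If not, are values and conjugates the right numbers to store?

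We give three answers for the class of *schemes*: fixed storage and reconstruction rules that preserve order and commute with constants.

First, both FW approximations are only first order in the worst case over Lipschitz value functions, and the cause is their Markov decision structure. Every scheme with that structure is at best first order, whatever it stores (Theorem 2).

Second, storing maxima of the function minus a quadratic removes the obstacle. We obtain upper and lower approximations that are polyhedral, concave, globally convergent, and valid for every concave problem. On any polytope they are second order for all value functions that satisfy a given Hölder bound (Theorems 4 and 5). This allows kinks, linear pieces, and boundary behavior like that of $k^\alpha$. The storage needed for accuracy $\tau$ falls from order $\tau^{-n}$ to order $\tau^{-n/2}$. The upper iteration now describes a game between two players.

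Third, no scheme does much better. For Lipschitz value functions on a cube we find the least possible error exactly when $n=1$, and up to a factor $\pi e/2$ for uniform grids in any dimension (Theorem 6).

Several lines of earlier work bear on these results. Order preserving approximation in value iteration was studied by Gordon (1995) and Stachurski (2008). Santos and Vigo-Aguiar (1998) prove second order convergence of piecewise affine interpolation under smoothness, strong concavity and interiority assumptions. Bonito et al. (2026) show that point values determine a Lipschitz convex function only to first order in the supremum norm. Their bound covers the lower approximation of FW, whereas Theorem 2 also covers conjugates and all other monotone measurements. In spirit it resembles Godunov's (1959) barrier for linear monotone difference schemes.

The exponent $2/n$ is classical when the approximation can be tailored to a known convex body (Dudley, 1974; Bronshtein and Ivanov, 1975). The entropy estimate of Bronshtein (1976) makes it the natural limit, so the contribution of Theorem 6 is its constant. Our stored numbers are values of Moreau (1965) envelopes, and the geometry behind them is Minty's (1962) parametrization of monotone graphs. Refining dyadically toward the boundary is also a familiar device (Guntuboyina and Sen, 2013).

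The closest methods are the max-plus methods for deterministic control of Fleming and McEneaney (2000) and Akian, Gaubert, and Lakhoua (2008), the latter of whom also interpret their iteration as a game. These methods use envelopes of quadratics. Gaubert, McEneaney, and Qu (2011) note that such envelopes reach the exponent $2/n$, and find the optimal asymptotic constant for that particular basis and a given $C^2$ function. The envelope (3) below and its error estimate belong, up to a change of sign, to this literature. That envelope is not concave, however, and it bounds the function from one side only. What we add on the constructive side is a two-sided pair of concave polyhedral reconstructions of size $O(N)$, for stochastic problems whose value functions need not be Lipschitz. We know of no earlier fixed-grid monotone contraction that preserves concavity and has a second order guarantee in this generality.

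Our results have three limitations. The lower bounds do not apply to methods that adapt their grids to the problem, such as dual dynamic programming (see Lan, 2022, Ju and Lan, 2023, and Leclère, 2026, whose iteration bounds for a given initial state scale as $\tau^{-n}$ or $\tau^{-n-1}$). A bound on the modulus of continuity is needed to guarantee the rate, although not for the validity of the bounds. Finally, we count stored numbers and subproblem sizes, and we report no timing experiments.

## 2 Setup

We use the model of FW. The state space $X\subset\mathbb R^n$ is a polytope with non-empty interior. Shocks take values in a finite set $Z$ and have transition probabilities $\pi(z'|z)$, and $\beta\in(0,1)$ is the discount factor. The feasible sets $\Gamma(x,z)=\{y\in X:h(x,y,z)\ge0\}$ are non-empty. The return $r$ and the components of $h$ are continuous and concave in $(x,y)$, and $r_{\min}$ and $r_{\max}$ are the extreme values of $r$. We call these data a *concave problem*.

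The Bellman operator

$$\mathbb Tv(x,z)=\sup_{y\in\Gamma(x,z)}\Big\{r(x,y,z)+\beta\sum_{z'}\pi(z'|z)\,v(y,z')\Big\}$$

has the value function $V$ as its unique bounded fixed point. If $v$ is continuous and concave in $x$, so is $\mathbb Tv$. Upper semicontinuity comes from compactness, and lower semicontinuity from concavity on a polytope (Rockafellar, 1970, Theorem 10.2). We write $\|\cdot\|$ for the supremum norm, $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $B(X)$ for the bounded functions on $X$.

A *scheme of size $N$* consists of a measurement map $\mathbb M:B(X)\to\mathbb R^N$ and a reconstruction map $\mathbb D:\mathbb R^N\to B(X)$. Both are order preserving, and for every $a\in\mathbb R$,

$$\mathbb M(f+a)=\mathbb Mf+a\mathbf 1,\qquad \mathbb D(m+a\mathbf 1)=\mathbb Dm+a .$$

We denote the scheme by $\mathbb S=\mathbb D\mathbb M$ and apply it separately for each $z$. By Blackwell's conditions $\mathbb T\mathbb S$ is a monotone $\beta$-contraction, and we call its fixed point $V^S$. What one actually iterates is the monotone $\beta$-contraction

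$$\Phi=\mathbb M\mathbb T\mathbb D:\ \mathbb R^{N\times Z}\to\mathbb R^{N\times Z}.$$

Both FW approximations are schemes. The lower one, $\mathbb L$, stores $f(\hat x)$ on a grid that contains the vertices of $X$, and returns the least concave majorant of these data. The upper one, $\mathbb U$, stores $m_{\hat p}=\sup_x\{f(x)-\hat p\cdot x\}$ on a price grid, and returns $\min_{\hat p}\{m_{\hat p}+\hat p\cdot x\}$.

Let $\mathcal C$ be a class of continuous concave functions on $X$ that contains zero and is closed under adding constants. Define

$$\Delta^+=\sup_{f\in\mathcal C}\sup_X\,(\mathbb Sf-f),\qquad \Delta^-=\sup_{f\in\mathcal C}\sup_X\,(f-\mathbb Sf),\qquad \Delta(\mathbb S,\mathcal C)=\Delta^++\Delta^-.$$

These numbers determine the worst case error of the fixed point exactly. (Proofs are collected in appendix A.)

**Lemma 1.** *If $V(\cdot,z)\in\mathcal C$ for every $z$, then*

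$$-\frac{\beta\Delta^-}{1-\beta}\le V^S-V\le\frac{\beta\Delta^+}{1-\beta}.$$

*Neither bound can be improved uniformly over such problems.*

Thus $\beta\Delta/(1-\beta)$ is the width of the narrowest band around $V^S$ that is certain to contain $V$. We will use two classes:

- $\mathcal C_K$ consists of the concave $f$ with $|f(x)-f(y)|\le K|x-y|_1$, where $K>0$.
- $\mathcal C_\omega$ consists of the concave $f$ with $|f(x)-f(y)|\le\omega(|x-y|)$ whenever $|x-y|\le1$, where $\omega$ is non-decreasing and $\omega(t)\to0$ as $t\to0$.

Every value function belongs to some $\mathcal C_\omega$.

## 3 Approach

### 3.1 A first-order barrier

Call a scheme *one-player* if, for each concave problem on $X$, the coordinates of $\Phi$ are either all convex or all concave. This holds whenever $\Phi$ is the Bellman operator of a Markov decision problem on $\{1,\dots,N\}\times Z$, with arbitrary action sets and with either rewards or costs.

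The scheme $\mathbb L$ is one-player because $\mathbb Dm(y)$ is convex in $m$, and taking expectations, suprema and point values preserves this. The same holds for multilinear interpolation and kernel averaging. The scheme $\mathbb U$ is one-player because each coordinate of $\Phi(m)$ is the maximum, over a convex set of pairs $(x,y)$, of a function that is jointly concave in $(x,y,m)$.

**Theorem 2.** *Suppose $X\supset[0,1]^n$. Every one-player scheme of size $N$ satisfies*

$$\Delta(\mathbb S,\mathcal C_K)\ge\frac K6\,N^{-1/n}.$$

The condition on $X$ is only a choice of origin and units. The order is attained by $\mathbb U$ with a uniform price grid, since on the unit cube its error at $x$ is at most the $\ell^1$ distance from a supergradient at $x$ to the grid.

The proof shows that, in an accurate scheme with convex $\Phi$, every state must be pinned down by a single one of the $N$ measurements. With concave $\Phi$, the same is true of every price.

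### 3.2 Two operators on the cube

For $n=1$, picture the superdifferential of $f$ as a decreasing curve in the $(x,p)$ plane. The scheme $\mathbb L$ inspects this curve where it meets a family of vertical lines, and $\mathbb U$ where it meets a family of horizontal lines. A kink is a vertical segment and can hide between the former. A linear piece is a horizontal segment and can hide between the latter. No decreasing curve can run parallel to the upward sloping lines $p=2K(x-w)$. These lines are the first order conditions for maximizing $f(x)-K(x-w)^2$, so we store the corresponding maxima.

Let $X=[0,1]^n$. Fix numbers $K_i>0$ and integers $N_i\ge1$, and put

$$q(d)=\sum_iK_id_i^2,\qquad \epsilon=\sum_i\frac{K_i}{N_i^2}.\tag{1}$$

Let $W_i$ be the set of midpoints of the $N_i$ equal subintervals of $[-\frac12,\frac32]$.

A face $F$ of $X$, possibly $X$ itself, is a product of factors $[0,1]$, $\{0\}$ and $\{1\}$. Let $I(F)$ be the set of indices whose factor is $[0,1]$. We attach to $F$ a product grid $W_F$ and a box of prices $P_F$, factor by factor:

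| factor of $F$ | factor of $W_F$ | factor of $P_F$ |
|---|---|---|
| $[0,1]$ | $W_i$ | $[-K_i,K_i]$ |
| $\{0\}$ | $\{0\}$ | $\{K_i\}$ |
| $\{1\}$ | $\{1\}$ | $\{-K_i\}$ |

We also set $\gamma_F(p)=\sum_{i\in I(F)}p_i^2/(4K_i)$. The stored numbers are

$$m_{F,w}=\sup_{x\in F}\{f(x)-q(x-w)\},\qquad w\in W_F.\tag{2}$$

The operator $\mathbb A$ (for "above") uses only the face $F=X$. It forms

$$u(x)=\min_{w\in W_X}\{m_{X,w}+q(x-w)\}\tag{3}$$

and returns the least concave majorant of $u$ on $X$.

The operator $\mathbb B$ (for "below") uses all faces, and returns

$$\mathbb Bf(x)=\min_F\ \min_{p\in P_F}\Big\{\max_{w\in W_F}\big[m_{F,w}+p\cdot(x-w)\big]-\gamma_F(p)\Big\}.\tag{4}$$

The formulas show that $\mathbb A$ and $\mathbb B$ are schemes, of sizes $N_A=\prod_iN_i$ and $N_B=\prod_i(N_i+2)$. Their accuracy is stated in terms of the condition

$$|f(x)-f(y)|\le\sum_iK_i|x_i-y_i|\quad\text{for all }x,y\in X.\tag{5}$$

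**Lemma 3A.** *(i) $f\le\mathbb Af$ for every bounded $f$. (ii) If $f$ is concave and satisfies (5), then $\mathbb Af\le f+\epsilon$. (iii) For any data, the reconstruction is the least concave majorant of the values of $u$ at no more than $2^nn!\,N_A$ points.*

**Lemma 3B.** *(i) $\mathbb Bf\le f$ for every continuous concave $f$. (ii) If $f$ satisfies (5), then $f-\epsilon\le\mathbb Bf$. (iii) For any data, the reconstruction is the minimum of no more than $2^nn!\,N_B$ affine functions.*

Both reconstructions are therefore polyhedral, even though they are built from quadratics. Their vertices and slopes move with the data while the measurements stay fixed. The proper faces in (4) keep the lower bound valid when $f$ is steeper than the $K_i$ allow.

### 3.3 General state spaces and value functions

Say that two schemes $\mathbb A$ and $\mathbb B$ form an *$\epsilon$-bracket for $\mathcal C$* if:

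- their reconstructions are polyhedral and concave;
- $\mathbb Bf\le f\le\mathbb Af$ for every continuous concave $f$; and
- $f-\epsilon\le\mathbb Bf$ and $\mathbb Af\le f+\epsilon$ for every $f\in\mathcal C$.

With $K_i=K$ and all $N_i$ equal, Lemmas 3A/B give an $\epsilon$-bracket for $\mathcal C_K$ on the cube with $\epsilon=nKN_A^{-2/n}$.

For a general polytope, we cover $X$ by parallelotopes and cut these into blocks that shrink geometrically toward their boundaries. We apply the operators above on each block and take the least concave majorant of the results.

**Theorem 4.** *For each polytope $X$ with non-empty interior there is a constant $J$ with the following property. Given $\omega$ and $\epsilon>0$, put $\eta=\epsilon/(3n)$ and*

$$\sigma=\sum_{k\ge1:\ \omega(2^{-k})>\eta}\big(\omega(2^{-k})/\eta\big)^{1/2}.$$

*Then there is an $\epsilon$-bracket for $\mathcal C_\omega$ whose schemes have size at most $N=J(12+8\sigma)^n$. Each reconstructed function is the value function of a linear program with $O(N)$ variables and constraints, where the implied constant depends only on $n$.*

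*In particular, $N=O(\epsilon^{-n/2})$ as $\epsilon\to0$ if $\sum_k\omega(2^{-k})^{1/2}<\infty$. This includes every Hölder modulus $\omega(t)=Ht^\alpha$ with $0<\alpha\le1$.*

We now run value iteration with a bracket. Start from the constants

$$v_0^A=\frac{r_{\max}+\beta\epsilon}{1-\beta},\qquad v_0^B=\frac{r_{\min}-\beta\epsilon}{1-\beta},$$

and for $k\ge0$ set

$$u_k^A=\mathbb Av_k^A,\quad v_{k+1}^A=\mathbb Tu_k^A,\qquad u_k^B=\mathbb Bv_k^B,\quad v_{k+1}^B=\mathbb Tu_k^B.$$

Let $g_k$ be a policy that attains the maximum in $\mathbb Tu_k^B$, and let $V_{g_k}$ be its value.

**Theorem 5.** *Let $\mathbb A$ and $\mathbb B$ form an $\epsilon$-bracket for $\mathcal C$.*

*(i) For every concave problem, $u_k^B$ increases, $u_k^A$ decreases, both converge uniformly, and*

$$u_k^B\le V_{g_k}\le V\le u_k^A .$$

*(ii) If in addition $V(\cdot,z)\in\mathcal C$ for every $z$, then*

$$\|u_k^A-u_k^B\|\le\frac{2\epsilon+2\beta^k(r_{\max}-r_{\min})}{1-\beta}.$$

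Under a given Hölder bound, we thus obtain a gap of $\tau$ and a $\tau$-optimal policy with $O\big(((1-\beta)\tau)^{-n/2}\big)$ numbers per shock. By Lemma 1 and Theorem 2, a one-player scheme on $X\supset[0,1]^n$ needs at least $\big(\beta K/(12(1-\beta)\tau)\big)^n$ numbers to guarantee $\|V^S-V\|\le\tau$, even on $\mathcal C_K$.

### 3.4 Optimality

The last theorem applies to all schemes, including those whose reconstructions are not concave or whose measurements are not computable. Let $\kappa_n$ be the volume of the Euclidean unit ball.

**Theorem 6.** *Suppose $X\supset[0,1]^n$. Every scheme of size $N$ satisfies*

$$\Delta(\mathbb S,\mathcal C_K)\ge4K(\kappa_nN)^{-2/n}.\tag{6}$$

*If $X=[0,1]^n$, the scheme $\mathbb A$ with $K_i=K$ and all $N_i$ equal is within a factor $n\kappa_n^{2/n}/4\le\pi e/2$ of this bound. In particular, on $[0,1]$ the minimum of $\Delta(\mathbb S,\mathcal C_K)$ over all schemes of size $N$ is exactly $K/N^2$, and $\mathbb A$ attains it.*

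Every Hölder class contains some $\mathcal C_K$, so the exponent $n/2$ in Theorem 4 is optimal for each of them.

In high dimensions, the remaining factor comes almost entirely from using a cubic grid. The proof of Lemma 3A(ii) gives error $K\rho^2$ for any set $W_X$ whose $\rho$-balls cover $[-\frac12,\frac32]^n$. As $N\to\infty$, an optimal covering therefore matches (6) up to the factor $\theta_n^{2/n}$, where $\theta_n$ is the least density of a covering of $\mathbb R^n$ by equal balls. This factor is below $1.21$ for $n=2$. It tends to one as $n\to\infty$, because $\theta_n\le n\log n+n\log\log n+5n$ for $n\ge3$ (Rogers, 1957). We do not claim the count in Lemma 3A(iii) for these grids.

## 4 Implementation

### 4.1 Updating the stored numbers

An iteration has two steps. The first converts the data into polyhedral functions $\mathbb Dm(\cdot,z')$. This requires the vertices of the cells on which a single $w$ is optimal in (3) or (4). The cells form a power diagram (Aurenhammer, 1987) clipped to a box. FW's method has no counterpart to this step.

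The second step solves, for each $(F,w,z)$,

$$\Phi(m)_{F,w,z}=\max_{x\in F,\ y\in\Gamma(x,z)}\Big\{r(x,y,z)-q(x-w)+\beta\sum_{z'}\pi(z'|z)\,\mathbb Dm(y,z')\Big\}.\tag{7}$$

If there are several blocks, $F$ and $q$ are read in the coordinates of the relevant block.

Substituting the linear programming description of $\mathbb Dm$ turns (7) into one concave program with $O(N|Z|)$ variables and added linear constraints. This is the same order of size as an FW update. It is a quadratic program when $r$ and $h$ are polyhedral. The programs for different $(F,w,z)$ can be solved in parallel.

### 4.2 The game and policy steps

For $\mathbb A$ on the cube, (7) reads

$$\Phi(m)_{w,z}=\max_{x,y,\mu}\Big\{r(x,y,z)-q(x-w)+\beta\sum_{z'}\pi(z'|z)\sum_{\hat y}\mu_{z'}(\hat y)\min_{w'}\big[q(\hat y-w')+m_{w',z'}\big]\Big\},$$

where each $\mu_{z'}$ is a finitely supported lottery on $X$ with mean $y$. The decision maker buys a state $x$ on the price schedule $q(\cdot-w)$ and chooses a lottery over next period's state. An opponent then picks the schedule on which the outcome is sold and the next state is bought. By Theorem 2, on fine grids this game cannot in general be rewritten as a decision problem on the same states.

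Policy steps remain available in the form used for stochastic games (cf. Hoffman and Karp, 1966). Suppose $m\le\Phi(m)$, and freeze the maximizing $(x,y,\mu)$. This defines a monotone map $\Psi\le\Phi$ with $\Psi(m)=\Phi(m)$, which can be evaluated without solving any concave program. For $l\ge1$, the point $m'=\Psi^l(m)$ satisfies

$$\Phi(m)\le m'\le\Psi(m')\le\Phi(m').$$

Repeating the step therefore converges to the fixed point from below, at least as fast as value iteration. Adding $\|\Phi(m)-m\|/(1-\beta)$ to any iterate $m$ restores an upper bound.

## 5 Example

The following capacity choice problem can be solved by hand, and shows both FW bounds converging at first order. Let $X=[0,1]$, and let $z\in\{1,2\}$ be i.i.d. with equal probabilities. Revenue is $f(x)=\frac23\min\{x,\frac23\}$, and

$$r(x,y,z)=f(x)-\beta y/3,\qquad\Gamma(x,1)=[0,1],\qquad\Gamma(x,2)=[0,\tfrac13].$$

In state 1 the firm builds up to the kink in revenue. In state 2 a credit limit stops it on the linear piece.

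For any scheme, $V^S(\cdot,z)-f$ is constant. Its average over $z$ is

$$\frac\beta{1-\beta}\cdot\frac{H_1+H_2}2,\qquad\text{where } H_z=\sup_{y\in\Gamma(x,z)}\{\mathbb Sf(y)-y/3\}.$$

The exact values are $H_1=2/9$ and $H_2=1/9$.

Take $N=2^l+1$ with $l\ge2$, and put $\delta=2^{-l}$. Give $\mathbb L$ the uniform $N$-point grid on $[0,1]$, and give $\mathbb U$ the uniform $N$-point grid on $[-1,1]$.

For $\mathbb L$, the function $f(y)-y/3$ is a tent with slopes $\pm1/3$ whose peak is at distance $\delta/3$ from the grid. Hence $H_1=2/9-\delta/9$. Since $\mathbb Lf=f$ on $[0,\frac12]$, the value of $H_2$ is exact.

For $\mathbb U$, the grid prices $0$ and $1/2$ both support $f$ at the kink, so $H_1$ is exact. At $y=1/3$, the supporting line with slope $p$ exceeds $f$ by at least $|p-\frac23|/3$, with equality for $p\ge0$. The grid price nearest to $2/3$ is at distance $2\delta/3$ from it and exceeds $1/3$. Hence $H_2=1/9+2\delta/9$.

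Table 1 compares the resulting gap with the guarantee that Lemmas 1 and 3A/B give for $K_1=1$ and $N_1=N-2$. With these choices no scheme has size above $N$.

| $N$ | $V^U-V^L$, exact: $\frac1{6(N-1)}$ | $V^A-V^B$, upper bound: $\frac2{(N-2)^2}$ |
|---|---|---|
| 33 | 5.2e-3 | 2.1e-3 |
| 129 | 1.3e-3 | 1.2e-4 |
| 513 | 3.3e-4 | 7.7e-6 |
| 2049 | 8.1e-5 | 4.8e-7 |

*Table 1: Gaps averaged over $z$, in units of $\beta/(1-\beta)$.*

A user who knew the solution could make $\mathbb L$ and $\mathbb U$ exact by adding the point $2/3$ to both grids. The last column needs no such knowledge, since it holds for every problem on $[0,1]$ whose value function is 1-Lipschitz.

## A Proofs

### A.1 Proof of Lemma 1

From $\mathbb SV\le V+\Delta^+$ we get $\mathbb T\mathbb S(V+a)\le V+\beta(\Delta^++a)$ for every constant $a$. Iterating from $V$ gives the upper bound. The lower bound is symmetric.

For sharpness, take $f\in\mathcal C$ and $x_0\in X$. Consider the problem with a single shock state, $r(x,y)=f(x)$ and $\Gamma(x)=\{x_0\}$. Then

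$$V=f+\frac{\beta f(x_0)}{1-\beta}\in\mathcal C,\qquad V^S=f+\frac{\beta\,\mathbb Sf(x_0)}{1-\beta}.$$

Now take suprema of $\pm(V^S-V)$ over $f$ and $x_0$.

### A.2 Proof of Theorem 2

Write $\mathbb M_j$ for the coordinates of $\mathbb M$ and $e_i$ for the unit vectors. Define

$$c_x(y)=-K|y-x|_1,\qquad a_p(y)=p\cdot y .$$

For $x\in[0,1]^n$ and $p\in[-K,K]^n$, both functions lie in $\mathcal C_K$. Moreover $c_x+p\cdot x\le a_p$, with equality at $x$. Therefore

$$d_j(x,p):=\mathbb M_ja_p-\mathbb M_jc_x-p\cdot x\ \ge0\qquad\text{for all }j.\tag{8}$$

Define $s_j,t_j\in\mathbb R^n$ by

$$s_{ji}=\frac{\mathbb M_ja_{Ke_i}-\mathbb M_ja_{-Ke_i}}{2K},\qquad t_{ji}=\mathbb M_jc_0-\mathbb M_jc_{e_i}.$$

Then $d_j(x,Ke_i)-d_j(x,-Ke_i)=2K(s_{ji}-x_i)$ and $d_j(0,p)-d_j(e_i,p)=p_i-t_{ji}$. Together with (8), these identities give

$$2K|s_j-x|_1\le\sum_i\big[d_j(x,Ke_i)+d_j(x,-Ke_i)\big],\tag{9}$$

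$$|p-t_j|_1\le\sum_i\big[d_j(0,p)+d_j(e_i,p)\big].\tag{10}$$

An $\ell^1$ ball of radius $\rho$ has volume $(2\rho)^n/n!$, and $n!\ge(n/3)^n$. So if $N$ such balls cover a cube of side $b$, then $\rho\ge bnN^{-1/n}/6$. We can thus choose $x_0\in[0,1]^n$ and $p_0\in[-K,K]^n$ such that, for every $j$,

$$|s_j-x_0|_1\ge\frac n6N^{-1/n},\qquad|p_0-t_j|_1\ge\frac{2Kn}6N^{-1/n}.\tag{11}$$

Consider a problem with two absorbing shock states. In state 1 let $r=0$ and $\Gamma=\{x_0\}$. In state 2 let $r=-\beta p_0\cdot y$ and $\Gamma=X$. For $m=(m^1,m^2)$ we have

$$\Phi(m)_{j,z}=\mathbb M_j0+\beta G_z(m^z),$$

where

$$G_1(m^1)=\mathbb Dm^1(x_0),\qquad G_2(m^2)=\sup_{y\in X}\{\mathbb Dm^2(y)-p_0\cdot y\}.$$

Since the scheme is one-player, either $G_1$ is convex or $G_2$ is concave. Both functions are finite on $\mathbb R^N$, monotone, and commute with constants. Any subgradient or supergradient of either is therefore a probability vector.

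Suppose $G_1$ is convex, and let $\mu$ be a subgradient at $\mathbb Mc_{x_0}$. For every $p\in[-K,K]^n$,

$$\sum_j\mu_jd_j(x_0,p)\le\mathbb Sa_p(x_0)-p\cdot x_0-\mathbb Sc_{x_0}(x_0)\le\Delta .$$

Average (9) at $x=x_0$ with the weights $\mu$ and use (11). This gives $2KnN^{-1/n}/6\le2n\Delta$.

Suppose instead that $G_2$ is concave, and let $\mu$ be a supergradient at $\mathbb Ma_{p_0}$. We have $G_2(\mathbb Ma_{p_0})\le\Delta^+$. For $x\in[0,1]^n$, taking $y=x$ gives $G_2(\mathbb Mc_x)\ge-\Delta^--p_0\cdot x$. Hence

$$\sum_j\mu_jd_j(x,p_0)\le G_2(\mathbb Ma_{p_0})-G_2(\mathbb Mc_x)-p_0\cdot x\le\Delta .$$

Averaging (10) at $p=p_0$ and using (11) again gives $2KnN^{-1/n}/6\le2n\Delta$.

### A.3 Preliminaries for Lemmas 3A and 3B

For $y\in F$ and $w\in W_F$, the vector $y-w$ vanishes outside $I(F)$. Completing the square gives

$$R_F(y,p,w):=q(y-w)-p\cdot(y-w)+\gamma_F(p)=\sum_{i\in I(F)}K_i\Big(y_i-\frac{p_i}{2K_i}-w_i\Big)^2 .$$

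We record two consequences and a counting fact.

**(a)** *If $f(y)\le b+p\cdot y$ on $F$, then $m_{F,w}\le b+p\cdot w+\gamma_F(p)$ for all $w\in W_F$.*

This follows from (2) and $R_F\ge0$.

**(b)** *If $y\in F$ and $p\in P_F$, then $R_F(y,p,w)\le\epsilon$ for some $w\in W_F$.*

Indeed, $y_i-p_i/(2K_i)$ lies in $[-\frac12,\frac32]$, so it is within $1/N_i$ of $W_i$.

**(c)** *Let $E\subset\mathbb R^k$ be a box with sides parallel to the axes, and let $\Lambda$ be a product of arithmetic progressions with $N_1,\dots,N_k$ terms. Given numbers $b_\lambda$, let $E_\lambda$ be the polytope of those $x\in E$ at which $\lambda$ minimizes $b_\lambda+\lambda\cdot x$ over $\Lambda$. Then the $E_\lambda$ have at most $k!\prod_i(N_i+1)$ distinct vertices in total.*

To see this, fix a face of $E$ with set of free coordinates $I\ne\emptyset$. Let $x$ be a vertex of some $E_\lambda$ in the relative interior of that face. Let $D(x)\subset\mathbb R^I$ be the convex hull of the projections of all minimizers at $x$.

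The polytope $D(x)$ is full dimensional. Otherwise some non-zero $d$ supported on $I$ would have the same inner product with every minimizer. Then $x\pm td\in E_\lambda$ for small $t$, which is impossible at a vertex. So $D(x)$ contains a non-degenerate simplex with vertices in the projected grid, and its volume is at least $1/|I|!$ grid cells.

Let $x'\ne x$ be another such vertex in the relative interior of the same face. If $\lambda$ and $\lambda'$ are minimizers at $x$ and $x'$, adding the two optimality inequalities gives $(\lambda-\lambda')\cdot(x-x')\le0$. Hence a hyperplane with normal $x-x'$ separates $D(x)$ from $D(x')$, and their interiors are disjoint.

All the $D(x)$ lie in a box of $\prod_{i\in I}(N_i-1)$ grid cells. The relative interior of the face therefore contains at most $|I|!\prod_{i\in I}(N_i-1)$ vertices, and this bound is also correct for $I=\emptyset$. There are $2^{k-|I|}$ faces for each $I$. Summing over all faces gives at most $k!\prod_i\big((N_i-1)+2\big)$.

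### A.4 Proof of Lemma 3A

(i) By (2), $f(x)\le m_{X,w}+q(x-w)$ for every $w$. Thus $f\le u\le\mathbb Af$.

(ii) Let $x$ be interior to $X$, and let $p$ be a supergradient of $f$ at $x$. By (5), $p\in P_X$. Applying (a) with $b=f(x)-p\cdot x$ gives

$$m_{X,w}+q(x-w)\le f(x)+R_X(x,p,w)$$

for every $w$. By (b), $u(x)\le f(x)+\epsilon$, and continuity extends this to all of $X$. So $f+\epsilon$ is a concave majorant of $u$, and $\mathbb Af\le f+\epsilon$.

(iii) The function $u-q$ is a minimum of affine functions whose slopes $(-2K_iw_i)_i$ form a product of arithmetic progressions. On each of the corresponding cells $u$ is convex. A concave function that dominates $u$ at the vertices of a cell therefore dominates it on the whole cell. So $u$ and its restriction to the vertices have the same least concave majorant. By (c), there are at most $n!\prod_i(N_i+1)\le2^nn!\,N_A$ vertices.

### A.5 Proof of Lemma 3B

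We begin with (iii). Fix $F$, and divide $P_F$ into the cells on which a given $w$ maximizes $m_{F,w}-p\cdot w$. These cells do not depend on $x$. On each of them the expression in braces in (4) is concave in $p$, so it is minimized at a vertex. We may therefore restrict $p$ to the vertices, and each vertex contributes one affine function of $x$. By (c), their number is at most

$$\sum_Fn!\prod_{i\in I(F)}(N_i+1)=n!\prod_i(N_i+3)\le2^nn!\,N_B .$$

(i) By (iii), $\mathbb Bf$ is continuous, so it suffices to consider an interior point $x$. Let $\bar p$ be a supergradient of $f$ at $x$, and obtain $p$ by truncating each $\bar p_i$ to $[-K_i,K_i]$. Let $F$ have factor $\{0\}$ where $\bar p_i>K_i$, factor $\{1\}$ where $\bar p_i<-K_i$, and factor $[0,1]$ elsewhere.

Then $p\in P_F$, and $(\bar p_i-p_i)(y_i-x_i)\le0$ for every $y\in F$ and every $i$. Consequently $f(y)\le f(x)+p\cdot(y-x)$ on $F$. By (a),

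$$m_{F,w}+p\cdot(x-w)-\gamma_F(p)\le f(x)\qquad\text{for all }w\in W_F .$$

Hence $\mathbb Bf(x)\le f(x)$.

(ii) Fix $x\in X$, a face $F$, and $p\in P_F$. Let $y$ maximize $f(y)-p\cdot y$ over $X$. By (5), the objective does not fall if we lower $y_i$ to $0$ when $p_i=K_i$, or raise it to $1$ when $p_i=-K_i$. So we may take $y\in F$. With $w$ as in (b), the inequality $m_{F,w}\ge f(y)-q(y-w)$ gives

$$m_{F,w}+p\cdot(x-w)-\gamma_F(p)\ge f(y)+p\cdot(x-y)-R_F(y,p,w)\ge f(x)-\epsilon .$$

Since $F$ and $p$ were arbitrary, $\mathbb Bf(x)\ge f(x)-\epsilon$.

### A.6 Proof of Theorem 4

*Covering by parallelotopes.* Triangulate $X$ into $n$-simplices. Each point of a simplex has some barycentric coordinate that is at least $1/(n+1)$. Use the other $n$ barycentric coordinates as an affine coordinate system. At the given point they are non-negative, with sum at most $n/(n+1)$.

Round them down to multiples of $\delta=1/(n(n+1))$, and take the coordinate cube of side $\delta$ with this lowest corner. It contains the point. It also lies in the simplex, because on it the coordinates are non-negative with sum at most $n/(n+1)+n\delta=1$. Only finitely many cubes arise in this way.

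After subdividing, $X$ is therefore a union of $J$ parallelotopes with edges of length at most one, where $J$ depends only on $X$. Identify each of them affinely with $[0,1]^n$. Changing one coordinate by $t$ then changes any $f\in\mathcal C_\omega$ by at most $\omega(|t|)$.

*Blocks.* Write $\omega_k=\omega(2^{-k})$, and let $k^*$ be the least $k\ge1$ with $\omega_k\le\eta$. Divide $[0,\frac12]$ into the *end interval* $[0,2^{-k^*}]$ and the *inner intervals* $[2^{-k},2^{1-k}]$ for $2\le k\le k^*$. Divide $[\frac12,1]$ symmetrically. To an interval of length $2^{-k}$ assign the parameters

$$K_i=\max\{\omega_k,\eta\},\qquad N_i=\big\lceil(K_i/\eta)^{1/2}\big\rceil .$$

A block $Q$ is a product of $n$ such intervals in one of the parallelotopes. Rescale $Q$ to the unit cube, and let $\mathbb A_Q$ and $\mathbb B_Q$ be the operators of section 3.2 with the assigned parameters. Their tolerance in (1) is at most $n\eta$.

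*Error on a block.* Let $f\in\mathcal C_\omega$, and let $\varphi$ be its restriction to a segment that crosses the parallelotope parallel to an axis. On an inner interval $[\ell,2\ell]$ with $\ell=2^{-k}\le\frac14$, concavity places every chord slope of $\varphi$ between

$$\frac{\varphi(3\ell)-\varphi(2\ell)}\ell\ge-\frac{\omega_k}\ell\qquad\text{and}\qquad\frac{\varphi(\ell)-\varphi(0)}\ell\le\frac{\omega_k}\ell .$$

After rescaling, the Lipschitz constant in that coordinate is at most $\omega_k$. The same holds for the reflected intervals.

Define $\tilde f$ on $Q$ by evaluating $f$ with each end-interval coordinate frozen at one endpoint of its interval. Then $\tilde f$ is concave and satisfies (5) after rescaling. Also $|f-\tilde f|\le n\eta$ on $Q$. Lemmas 3A/B and the defining properties of a scheme give

$$\mathbb A_Qf\le\mathbb A_Q\tilde f+n\eta\le\tilde f+2n\eta\le f+\epsilon ,$$

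and likewise $\mathbb B_Qf\ge f-\epsilon$.

*Gluing.* Store the data of all blocks. Let $\mathbb Af$ be the least concave function on $X$ that dominates $\mathbb A_Qf$ on $Q$ for every block $Q$, and define $\mathbb Bf$ in the same way. This operation preserves order and commutes with constants, so $\mathbb A$ and $\mathbb B$ are schemes.

The blocks cover $X$. Hence $\mathbb Af\ge f$ always, and $\mathbb Bf\ge f-\epsilon$ for $f\in\mathcal C_\omega$. A continuous concave $f$ dominates every $\mathbb B_Qf$, so $\mathbb Bf\le f$. For $f\in\mathcal C_\omega$, the concave function $f+\epsilon$ dominates every $\mathbb A_Qf$, so $\mathbb Af\le f+\epsilon$.

*Size.* At most four intervals have length $2^{-k^*}$, and for these $N_i+2=3$. For each $2\le k<k^*$ there are two intervals of length $2^{-k}$. For these $\omega_k>\eta$, and so $N_i+2\le4(\omega_k/\eta)^{1/2}$. The sum of $N_i+2$ over all intervals is thus at most $12+8\sigma$. Both schemes therefore have size at most $J(12+8\sigma)^n$. The last claim of the theorem follows from $\sigma\le\eta^{-1/2}\sum_k\omega_k^{1/2}$.

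*Linear programs.* By Lemma 3A(iii), $\mathbb Af(y)$ is the largest expected value of a lottery with mean $y$ over $O(N)$ points with given values. For $\mathbb B$ we use the convex hull formulation of Balas (1998):

$$\mathbb Bf(y)=\max\Big\{\sum_Qt_Q:\ \sum_Qy_Q=y,\ \ \sum_Q\lambda_Q=1,\ \ \lambda_Q\ge0,\ \ y_Q\in\lambda_QQ,\ \ t_Q\le p\cdot y_Q+b\lambda_Q\Big\}.$$

The last constraint is imposed for each affine piece $p\cdot x+b$ of $\mathbb B_Qf$, and $y_Q\in\lambda_QQ$ amounts to $2n$ linear inequalities. By Lemma 3B(iii), this program has size $O(N)$. Both descriptions hold for arbitrary data, and they show that the reconstructions are polyhedral and concave.

### A.7 Proof of Theorem 5

(i) All iterates are continuous and concave in $x$. Constants belong to $\mathcal C$, so

$$v_1^A\le r_{\max}+\beta(v_0^A+\epsilon)=v_0^A,\qquad v_1^B\ge r_{\min}+\beta(v_0^B-\epsilon)=v_0^B .$$

Since $\mathbb T\mathbb A$ and $\mathbb T\mathbb B$ are monotone contractions, $v_k^A$ decreases, $v_k^B$ increases, and both converge uniformly. Schemes are monotone and non-expansive, so the same is true of $u_k^A$ and $u_k^B$.

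We have $v_0^A\ge V$. If $v_k^A\ge V$, then $u_k^A\ge v_k^A\ge V$ and $v_{k+1}^A\ge\mathbb TV=V$. This proves the upper bound.

Let $\mathbb G$ be the policy operator of $g_k$. It is a monotone contraction with fixed point $V_{g_k}\le V$. Since

$$u_k^B\le v_k^B\le v_{k+1}^B=\mathbb Tu_k^B=\mathbb Gu_k^B,$$

iterating $\mathbb G$ gives $u_k^B\le V_{g_k}$.

(ii) Put $b_k=\big(\beta\epsilon+\beta^k(r_{\max}-r_{\min})\big)/(1-\beta)$, so that $b_{k+1}=\beta(\epsilon+b_k)$. We have $v_0^A\le V+b_0$. If $v_k^A\le V+b_k$, then

$$u_k^A\le\mathbb AV+b_k\le V+\epsilon+b_k,$$

and hence $v_{k+1}^A\le V+b_{k+1}$. So $u_k^A\le V+\epsilon+b_k$ for all $k$. Symmetrically, $u_k^B\ge V-\epsilon-b_k$. The gap is thus at most $2(\epsilon+b_k)$, which is the stated bound.

### A.8 Proof of Theorem 6

We use $c_x$, $a_p$ and $d_j$ from section A.2. Inequality (8) holds for every scheme.

Fix $x\in[0,1]^n$ and $p\in[-K,K]^n$, and let $t=\min_jd_j(x,p)$. Then $\mathbb Mc_x+(p\cdot x+t)\mathbf 1\le\mathbb Ma_p$. Applying $\mathbb D$ and evaluating at $x$ gives

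$$-\Delta^-+p\cdot x+t\le\mathbb Sc_x(x)+p\cdot x+t\le\mathbb Sa_p(x)\le p\cdot x+\Delta^+ .$$

Thus $t\le\Delta$.

Now put $p(x)=K(\mathbf 1-2x)\in[-K,K]^n$. By what we have just shown, the $N$ sets

$$X_j=\{x\in[0,1]^n:\ d_j(x,p(x))\le\Delta\}$$

cover the unit cube. For $x,x'\in X_j$, inequality (8) yields

$$\begin{aligned}2\Delta&\ge d_j(x,p(x))+d_j(x',p(x'))-d_j(x,p(x'))-d_j(x',p(x))\\&=\big(p(x')-p(x)\big)\cdot(x-x')=2K|x-x'|^2 .\end{aligned}$$

So each $X_j$ has diameter at most $(\Delta/K)^{1/2}$. The isodiametric inequality states that a set of diameter $D$ in $\mathbb R^n$ has outer measure at most $\kappa_n(D/2)^n$ (Evans and Gariepy, 1992, section 2.2). Hence $1\le N\kappa_n(\Delta/4K)^{n/2}$, which is (6).

On the cube, Lemma 3A gives $\Delta(\mathbb A,\mathcal C_K)\le nKN^{-2/n}$ with $N=N_A$. The ratio of this to (6) is $n\kappa_n^{2/n}/4$. It is at most $\pi e/2$ because $\kappa_n\le(2\pi e/n)^{n/2}$, and it equals one for $n=1$ because $\kappa_1=2$.

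## References

Akian, M., S. Gaubert, and A. Lakhoua (2008): "The Max-Plus Finite Element Method for Solving Deterministic Optimal Control Problems: Basic Properties and Convergence Analysis," *SIAM Journal on Control and Optimization*, 47(2), 817–848.

Aurenhammer, F. (1987): "Power Diagrams: Properties, Algorithms and Applications," *SIAM Journal on Computing*, 16(1), 78–96.

Balas, E. (1998): "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics*, 89, 3–44.

Bonito, A., A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and J. W. Siegel (2026): "Sampling and Reconstruction of Convex Functions," arXiv:2606.04190.

Bronshtein, E. M. (1976): "ε-Entropy of Convex Sets and Functions," *Siberian Mathematical Journal*, 17(3), 393–398.

Bronshtein, E. M., and L. D. Ivanov (1975): "The Approximation of Convex Sets by Polyhedra," *Siberian Mathematical Journal*, 16(5), 852–853.

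Dudley, R. M. (1974): "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," *Journal of Approximation Theory*, 10(3), 227–236.

Evans, L. C., and R. F. Gariepy (1992): *Measure Theory and Fine Properties of Functions*. CRC Press.

Fleming, W. H., and W. M. McEneaney (2000): "A Max-Plus-Based Algorithm for a Hamilton–Jacobi–Bellman Equation of Nonlinear Filtering," *SIAM Journal on Control and Optimization*, 38(3), 683–710.

Fukushima, K., and Y. Waki (2013): "A Polyhedral Approximation Approach to Concave Numerical Dynamic Programming," *Journal of Economic Dynamics and Control*, 37(11), 2322–2335. We follow the version of November 27, 2012.

Gaubert, S., W. McEneaney, and Z. Qu (2011): "Curse of Dimensionality Reduction in Max-Plus Based Approximation Methods: Theoretical Estimates and Improved Pruning Algorithms," in *Proceedings of the 50th IEEE Conference on Decision and Control*, arXiv:1109.5241.

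Godunov, S. K. (1959): "A Difference Method for Numerical Calculation of Discontinuous Solutions of the Equations of Hydrodynamics," *Matematicheskii Sbornik*, 47(3), 271–306.

Gordon, G. J. (1995): "Stable Function Approximation in Dynamic Programming," in *Proceedings of the Twelfth International Conference on Machine Learning*, pp. 261–268.

Guntuboyina, A., and B. Sen (2013): "Covering Numbers for Convex Functions," *IEEE Transactions on Information Theory*, 59(4), 1957–1965.

Hoffman, A. J., and R. M. Karp (1966): "On Nonterminating Stochastic Games," *Management Science*, 12(5), 359–370.

Ju, C., and G. Lan (2023): "Dual Dynamic Programming for Stochastic Programs over an Infinite Horizon," arXiv:2303.02024.

Lan, G. (2022): "Complexity of Stochastic Dual Dynamic Programming," *Mathematical Programming*, 191, 717–754.

Leclère, V. (2026): "SDDP Has Polynomial Iteration Complexity in the Horizon," arXiv:2610.12713.

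Minty, G. J. (1962): "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29(3), 341–346.

Moreau, J.-J. (1965): "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, 93, 273–299.

Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press.

Rogers, C. A. (1957): "A Note on Coverings," *Mathematika*, 4(1), 1–6.

Santos, M. S., and J. Vigo-Aguiar (1998): "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models," *Econometrica*, 66(2), 409–426.

Stachurski, J. (2008): "Continuous State Dynamic Programming via Nonexpansive Approximation," *Computational Economics*, 31(2), 141–160.
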